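# Beyond the root-n rate for monotonic transformations of Gaussian time series with spectral zeros

Claude

*Autonomous unpublished manuscript*

This paper concerns the estimation of an unknown increasing transformation of a stationary Gaussian series with strong mixing coefficients $O(k^{-\nu})$, $\nu>1$. We show that the usual rate $n^{-1/2}$ can be improved by a power of $n$ when the latent spectral density has a zero, as it does after over-differencing. Suppose that a zero of highest order has known position and known order $2d$. If it lies at frequency zero, the minimax rate for the marginal median is $n^{-2d/(2d+1)}$. Wherever it lies, the same rate holds for the transformation on a compact interval, modulo the location and scale of the latent series. Modulo these two parameters, the minimax rate for the trimmed Hermite coefficients up to a fixed order $m\ge2$ is $n^{-(6d-1)/(4d+2)}$, which is faster than $1/n$ when $d\ge2$. The rates hold up to logarithmic factors, over transformations with derivative between $1/2$ and $2$. For the coefficients, the second derivative is also bounded on a central interval. Without a spectral zero, none of the three rates is faster than $n^{-1/2}$.

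**Keywords:** Hermite polynomials; Gaussian copula; minimax rate; non-invertible moving average; ranks

**AMS Subject Classification:** 62G05; 62G20; 62M10

## 1. Introduction

A common way to give a time series an arbitrary marginal distribution is to write $X_t=g(Z_t)$, where $\{Z_t\}$ is a stationary standard Gaussian series and $g$ is increasing. Janicki and McElroy (2016) expanded $g$ in Hermite polynomials and estimated the coefficients from the empirical quantile function. Using a theorem of Csörgő and Yu (1996), they obtained root-$n$ limits for the trimmed coefficients under a mixing condition that covers every Gaussian moving average.

Work on efficiency in related models has stayed at this rate. Chen, Wu, and Yi (2009) showed that in copula-based Markov models, sieve maximum likelihood is root-$n$ efficient for smooth functionals of the marginal distribution. Hoff, Niu, and Wellner (2014) studied root-$n$ information bounds for rank-based inference in Gaussian copulas. A moving average parameter on the unit circle can be estimated at rate $1/n$ (Davis and Dunsmuir 1996), but that result concerns the dependence. We know of no published counterpart for an unrestricted marginal distribution.

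Here we ask how far the rate of Janicki and McElroy can be improved within their model. The answer depends on the zeros of the latent spectral density. For example, let $Z_t=(\varepsilon_t-\varepsilon_{t-1})/\sqrt2$, with independent standard Gaussian $\varepsilon_t$, and let $1/2\le g'\le2$. The sample median has error of order $n^{-1/2}$, while the minimax rate for the median is $n^{-2/3}$, up to logarithms.

The scale of the latent series can never be estimated faster than $n^{-1/2}$. For features other than the median we therefore work modulo affine changes of the argument of $g$. In the same example, with $g''$ bounded on a central interval, the trimmed Hermite coefficients then have minimax rate $n^{-5/6}$, again up to logarithms.

The reason is as follows. At a spectral zero of order $2d$, a normalised weighted sum of $\ell$ consecutive values of $Z_t$ can be as small as $\ell^{-d}$. Any nonlinear distortion of the $Z_t$ destroys this cancellation. The $n/\ell$ blocks of the sample can thus be used to correct the empirical normal scores on cells of width $\Delta\approx\ell/n$. Within a cell, the error of the scores varies by only about $(\Delta/n)^{1/2}$, however rough $g$ is. Balancing the two errors gives the exponent $2d/(2d+1)$. A Hermite coefficient averages over the cells and gains a further factor $\Delta^{1/2}$.

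The closest idea is in signal processing, where a nonlinear distortion of a band-limited signal is undone by minimising the energy outside the band (Doğançay 2005; Duarte et al. 2012). We borrow this principle. In our problem the spectrum vanishes only at isolated points, the distortion is nonparametric, and the aim is the optimal rate.

Section 2 describes the model and the estimators, whose rates are given in Theorem 2.1. The matching lower bounds are in Theorem 3.1 of Section 3. Section 4 contains examples, and Section 5 discusses limitations. One calculation is deferred to the appendix.

## 2. Methodology

### 2.1. *The latent process*

Let $\phi$, $\Phi$ and $\Xi$ be the standard Gaussian density, distribution function and quantile function. We also write $\Phi(I)$ for the Gaussian measure of a set $I$. Let $\|\cdot\|$ be the norm of $L^2(d\Phi)$, and let $H_k$ be the orthonormal Hermite polynomials. For a fixed trimming level $\epsilon\in(0,1/2)$, put $b=\Xi(1-\epsilon)$ and

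$$J_k^\epsilon(g)=\int_{-b}^b gH_k\,d\Phi,\qquad g_{\sigma,\mu}(y)=g(\sigma y+\mu).$$

We observe $X_t=g(Z_t)$, $t=1,\dots,n$, where $g$ is strictly increasing and the following holds.

**(A)** $\{Z_t\}$ is a stationary Gaussian series with $N(0,1)$ marginals, and its strong mixing coefficients satisfy $\alpha(k)=O(k^{-\nu})$ for some $\nu>1$.

Janicki and McElroy (2016, Theorem 2.3) require $\nu>1+\sqrt2$, so all their latent processes are included.

Let $\rho(k)$ be the largest correlation between linear combinations of $\{Z_t:t\le0\}$ and of $\{Z_t:t\ge k\}$. Kolmogorov and Rozanov (1960) proved that $\rho(k)\le2\pi\alpha(k)$. By a theorem of Ibragimov (1970; see also Ibragimov and Rozanov 1978, Chapter V), polynomial decay of $\rho(k)$ implies that the spectral density has the form

$$f(\lambda)=|P(e^{\mathrm i\lambda})|^2f_0(\lambda),\tag{1}$$

where $f_0$ is continuous and strictly positive, and $P$ is a polynomial with all its zeros on the unit circle. We may take $P$ real with $P(0)=1$.

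Let $d$ be the largest multiplicity of a zero of $P$, with $d=0$ if $P$ is constant. If $d\ge1$, let $e^{\mathrm i\omega}$, $\omega\in[0,\pi]$, be a zero of multiplicity $d$, and set

$$\kappa_1=\frac{2d}{2d+1},\qquad\kappa_2=\frac{6d-1}{4d+2}.$$

The correlations $r_h=EZ_0Z_h$ are absolutely summable, and $\sup_{h\ne0}|r_h|<1$. Throughout, $L=\log n$ and $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $g$.

**Lemma 2.1** *If $u=\sum_ku_kH_k\in L^2(d\Phi)$ and $(a_t)$ is a finite real sequence, then*

$$c\sum_ta_t^2\sum_{k\ge2}u_k^2\le\operatorname{Var}\sum_ta_tu(Z_t)\le C\|u\|^2\sum_ta_t^2.$$

*Proof* The variance equals $\sum_{k\ge1}u_k^2\sum_{s,t}a_sa_tr_{s-t}^k$, which gives the upper bound. The sequence $(r_h^2)$ has spectral density proportional to $f*f$, which is continuous and strictly positive by (1). For $k>2$, the spectral density of $(r_h^k)$ is the convolution of that of $(r_h^2)$ with a probability density. It therefore has the same lower bound. ■

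**Lemma 2.2** *Let $U_1,\dots,U_M$ be the vectors of latent values on consecutive disjoint blocks, possibly of length one. If $|F_i|\le B$ and $\sum_iEF_i(U_i)^2\le A^2$, then with probability at least $1-n^{-20}$,*

$$\Big|\sum_i\{F_i(U_i)-EF_i(U_i)\}\Big|\le C(A\sqrt L+BL).$$

*Proof* The covariance matrix of $(U_1,\dots,U_M)$ is at most $p=1+2\sum_{k\ge1}\rho(k)$ times its block diagonal part. Under this condition, Theorem 1 of Chen, Dafnis, and Paouris (2015) states that

$$E\prod_iG_i(U_i)\le\prod_i\{EG_i(U_i)^p\}^{1/p}$$

for nonnegative measurable $G_i$. Hence the moment generating function of the centred sum is at most $\exp(p\lambda^2A^2)$ for $|\lambda|\le1/(2pB)$. Apply Chernoff's bound. ■

**Lemma 2.3** *Suppose that several jointly Gaussian vectors, after each is standardised, have joint covariance $I+\mathsf E$ with Frobenius norm $\|\mathsf E\|_F\le1/2$. Let $\mathbb P_0$ be the product of their marginal laws. Then $|\mathbb P(A)-\mathbb P_0(A)|\le\|\mathsf E\|_F\,\mathbb P_0(A)^{1/2}$ for every event $A$.*

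*Proof* The chi-square divergence is $\det(I-\mathsf E^2)^{-1/2}-1\le\|\mathsf E\|_F^2$. Apply the Cauchy–Schwarz inequality. ■

### 2.2. *Corrected normal scores*

Let $d\ge1$. The construction uses $d$ and $\omega$ and no other information about $f$. Set

$$R=\lceil L^3\rceil,\qquad N=\Big\lfloor\frac n{2R+4}\Big\rfloor,\qquad\ell=2\lceil n^{2/(2d+1)}\rceil,\qquad M=\lfloor N/\ell\rfloor.$$

Define $T>0$ by $\phi(T)=1/\ell$, and let

$$K=\lceil TM/L^4\rceil,\qquad\Delta=T/K,\qquad\delta=L\sqrt{\Delta/N},\qquad\tau=\delta\sqrt\Delta.$$

Then

$$T\asymp\sqrt L,\quad M\Delta\asymp L^4,\quad\Delta\asymp L^7\ell/n,\quad\delta\asymp L^6n^{-\kappa_1},\quad\tau\asymp L^{19/2}n^{-\kappa_2}.\tag{2}$$

Take segments $0,\dots,R+1$ of the sample, each of length $N$ and separated by gaps of length $N$. Let $\hat F$ be the empirical distribution function of segment 0, and let $h_0=\Xi\circ\hat F$ be the normal score function. Define the cells

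$$I_i=\{x:i\Delta\le h_0(x)<(i+1)\Delta\},\qquad-K\le i<K,$$

and let $D$ be their union. Functions on $D$ are extended by zero. Put $\phi_i=\phi(i\Delta)$ and $\pi_i=\Phi((i+1)\Delta)-\Phi(i\Delta)\asymp\Delta\phi_i$.

Let $\mathcal S$ be the space of functions that are constant on each cell, with inner product $\langle\gamma,\psi\rangle_\pi=\sum_i\pi_i\gamma_i\psi_i$. Let $\mathcal S_0$ be the subspace on which $\sum_i\pi_i\psi_i=\sum_ii\pi_i\psi_i=0$.

Fix a smooth function $\Psi$ with values in $[0,1]$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Define weights by

$$a_t=-a_{t+\ell/2}\propto\Psi(2t/\ell)\cos(\omega t),\quad1\le t\le\ell/2,\qquad\sum_{t=1}^\ell a_t^2=1.$$

Thus $\sum_ta_t=0$ and $|a_t|\le C\ell^{-1/2}$. For a block of observations $X_{s+1},\dots,X_{s+\ell}$, put $Y(u)=\sum_ta_tu(X_{s+t})$, and let $\chi$ be the indicator that all of them lie in $D$.

Start from $\gamma^{(0)}=0$. For $j=1,\dots,R$, define $\gamma^{(j)}\in\mathcal S_0$ by

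$$\langle\gamma^{(j)}-\gamma^{(j-1)},\psi\rangle_\pi=-\frac1{LM}\sum\chi\,Y(h_0+\gamma^{(j-1)})\,Y(\psi)\qquad\text{for all }\psi\in\mathcal S_0,\tag{3}$$

where the sum is over $M$ consecutive blocks of segment $j$. This is gradient descent on the mean square of the block sums. Each step uses fresh data, as in the golfing scheme of Gross (2011).

The corrected score function is $\check h=h_0+\gamma^{(R)}$. With $W_k(y)=\int_y^\infty H_k1_{[-b,b]}\,d\Phi$, our estimators are

$$\check g(y)=\min\{x\in D:\check h(x)\ge y\},\qquad\check J_k=W_k(-b)\min D+\int_DW_k(\check h(x))\,dx.$$

If the first set is empty, take $\check g(y)=\min D$. The estimator $\check J_k$ is a linear combination of order statistics whose weights depend only on ranks. Replacing $\check h$ by $h_0$ gives the estimator of Janicki and McElroy, computed from segment 0.

If $\omega=0$, choose weights $a_t'\propto\Psi(t/\ell)$, $1\le t\le\ell$, that sum to one. On the first block of segment $R+1$, compute $\check\beta_0=\chi\sum_ta_t'\check h(X_{s+t})$. The median $g(0)$ is estimated by $\check x=\check g(\check\beta_0)$.

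**Theorem 2.1** *Suppose that* (A) *holds with $d\ge1$. There are random variables $(\sigma,\mu)$, depending only on the latent series and tending in probability to $(1,0)$, with the following properties.*

(a) *Uniformly over all strictly increasing $g$,*
$$\sup_{|y|\le b}|g^{-1}(\check g(y))-\sigma y-\mu|=O_P(L^6n^{-\kappa_1}).$$

(b) *If $\omega=0$, then $g^{-1}(\check x)=O_P(L^6n^{-\kappa_1})$, uniformly over all strictly increasing $g$.*

(c) *For fixed $k$ and $C_0$, uniformly over continuous strictly increasing $g$ with $|g'|+|g''|\le C_0$ on $[-2b,2b]$,*
$$\check J_k-J_k^\epsilon(g_{\sigma,\mu})=O_P(L^{10}n^{-\kappa_2}).$$

We make two reductions. First, $\check h\circ g$ does not depend on $g$, so we regard the cells and the score functions as defined on the latent scale. Second, Lemma 2.3 applies to the segments with $\|\mathsf E\|_F^2\le(R+2)^2N\rho(N)^2\to0$. We may therefore treat the segments as independent.

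Repeated summation by parts gives

$$\Big|\sum_ta_te^{\mathrm it\lambda}\Big|\le C\sqrt\ell\sum_\pm(1+\ell|\lambda\pm\omega|)^{-2d-2},$$

with distances taken modulo $2\pi$. Also $f(\lambda)\le C\min_\pm|\lambda\pm\omega|^{2d}$. By integration, $Y_0=\sum_ta_tZ_t$ satisfies

$$EY_0^2\le C\ell^{-2d},\qquad\sup_j|EY_0Z_j|\le C\ell^{-2d-1/2}.\tag{4}$$

The next lemma shows that a good correction exists.

**Lemma 2.4** *With probability tending to one, segment 0 has the following properties. Uniformly in $i$, $\Phi(I_i)/\pi_i\to1$ and $\sup_{z\in I_i}|z-i\Delta|=o(1/T)$. There are $\gamma^*\in\mathcal S_0$ and numbers $\beta_0,\beta_1$ with $|\beta_0|+|\beta_1-1|+\|\gamma^*\|\le CL/\sqrt N$ such that, on $D$,*

$$h_0(z)+\gamma^*(z)=\beta_0+\beta_1z+v(z),\qquad\int_{I_i}v\,d\Phi=0,\qquad\sup_{I_i}|v|\le C\Big(\frac{L\Delta}{N\phi_i}\Big)^{1/2}.\tag{5}$$

*In particular, $\|v\|\le C\delta$ and $\|v\|_\infty\le C\delta\sqrt\ell$.*

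*Proof* Apply Lemma 2.2 to the intervals with endpoints $\Xi(j/N)$, and bracket any other interval by two of these. With probability tending to one, every interval $I$ satisfies

$$|\hat F(I)-\Phi(I)|\le C\{(L\Phi(I)/N)^{1/2}+L/N\}.\tag{6}$$

The same bound follows with $\hat F(I)$ in place of $\Phi(I)$ on the right. Since $\hat F(I_i)=\pi_i+O(1/N)$ and $N\pi_i\ge cL^4$, we get $\Phi(I_i)/\pi_i\to1$.

Put $\eta_i=(L/(N\phi_i))^{1/2}$, and note that $T(\Delta+\eta_i)\to0$ uniformly. On $I_i$ we have $\min(\hat F,1-\hat F)\le C\phi_i$. By (6), the difference $\hat F-\Phi$ is $O(\phi_i\eta_i)$ on $I_i$ and varies there by $O(\phi_i\eta_i\sqrt\Delta)$. The function $\Phi$ itself varies by $O(\phi_i\Delta)$.

Within $O(\phi_i(\Delta+\eta_i))$ of $\Phi(i\Delta)$, we have $\Xi'\le C/\phi_i$ and $|\Xi''|\le CT/\phi_i^2$. It follows that the error

$$e(z)=h_0(z)-z=\Xi(\hat F(z))-\Xi(\Phi(z))$$

is $O(\eta_i)$ on $I_i$, and that it varies there by $O(\eta_i\sqrt\Delta+T\Delta\eta_i)=O(\eta_i\sqrt\Delta)$. The first of these bounds locates the cells as claimed.

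Let $\bar e,\bar z\in\mathcal S$ be the cell means of $e$ and $z$ under $\Phi$. Then $\|\bar e\|^2\le C\sum_i\pi_i\eta_i^2\le CTL/N$. Since $\bar z_i-i\Delta\to0$ uniformly, we can write $\bar e=\beta_0+(\beta_1-1)\bar z-\gamma^*$ with $\gamma^*\in\mathcal S_0$, each term having norm $O(\|\bar e\|)$. Now (5) holds with $v=e-\bar e-(\beta_1-1)(z-\bar z)$. ■

From now on we fix such a segment 0. The norms $\|\cdot\|$ and $\|\cdot\|_\pi$ are then equivalent on $\mathcal S$, and $\|\psi\|_\infty\le C\sqrt{\ell/\Delta}\,\|\psi\|$ for $\psi\in\mathcal S$.

**Lemma 2.5** *For a block independent of segment 0 and every $\psi\in\mathcal S_0$,*

$$c\|\psi\|^2\le E\chi Y(\psi)^2\le C\|\psi\|^2,\qquad|E\chi Y(h_0+\gamma^*)Y(\psi)|\le C\tau\|\psi\|.$$

This is proved in the appendix. The second bound gains a factor $\sqrt\Delta$ over the Cauchy–Schwarz inequality.

*Proof of Theorem 2.1* Let $\mathcal T$ be a set of at most $n$ unit vectors in $\mathcal S$, determined by segment 0 and containing every $\pi_i^{-1/2}1_{I_i}$. Write $|x|_*=\max_{\psi\in\mathcal T}|\langle x,\psi\rangle_\pi|$ and $x_j=\gamma^{(j)}-\gamma^*$. We first show that, with probability tending to one,

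$$|x_R|_*\le C\tau.\tag{7}$$

Condition on segments $0,\dots,j$, and put $\vartheta=(\tau+|x_j|_*)/\sqrt\Delta\ge\delta$. Then $\|v+x_j\|\le C\sqrt T\vartheta$ and $\|v+x_j\|_\infty\le C\sqrt\ell\,\vartheta$. When $\chi=1$,

$$Y(h_0+\gamma^{(j)})=\beta_1Y_0+Y(v+x_j).$$

Fix $\psi\in\mathcal S_0$. By (4) and Lemma 2.2, a block of segment $j+1$ satisfies

$$\chi|Y(h_0+\gamma^{(j)})|\le CL\vartheta,\qquad|Y(\psi)|\le CL\|\psi\|/\sqrt\Delta,$$

except with probability $3n^{-20}$.

Replace a summand in (3) by zero when these bounds fail. The summand is always at most $n^4\vartheta\|\psi\|$ in absolute value, so its mean changes negligibly. The truncated summand is bounded by $CL^2\vartheta\|\psi\|/\sqrt\Delta$, and by Lemma 2.1 its second moment is at most $CL^2\vartheta^2\|\psi\|^2$. Apply Lemma 2.2 to the $M$ blocks. Except with probability $n^{-18}$, the average of the original summands differs from its mean by at most

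$$C\Big(\frac{L^{3/2}}{\sqrt M}+\frac{L^3}{M\sqrt\Delta}\Big)\vartheta\|\psi\|\le CL^{-1/2}(\tau+|x_j|_*)\|\psi\|.\tag{8}$$

By Lemma 2.5, the recursion (3) has the form

$$x_{j+1}=Qx_j-(\zeta+\xi_j)/L.$$

Here the symmetric operator $Q$ on $\mathcal S_0$ and the vector $\zeta$ depend only on segment 0, with $\|Q\|\le q=1-c/L$ and $\|\zeta\|_\pi\le C\tau$. The quantity $\langle\xi_j,\psi\rangle_\pi$ is the deviation bounded in (8).

Let $\Pi$ be the orthogonal projection onto $\mathcal S_0$. With probability tending to one, (8) holds for all $j<R$ and all test functions $Q^i\Pi\psi$ with $i<R$ and $\psi\in\mathcal T$. On this event,

$$|x_j|_*\le y_j:=q^j\|x_0\|_\pi+\frac CL\sum_{i<j}q^{j-1-i}(\tau+L^{-1/2}|x_i|_*).$$

Hence $y_{j+1}\le(q+CL^{-3/2})y_j+C\tau/L\le(1-c/(2L))y_j+C\tau/L$. Since $y_0\le1$ and $R\ge L^3$, we obtain (7).

Set $\sigma=1/\beta_1$ and $\mu=-\beta_0/\beta_1$. By (5) and (7), on $D$,

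$$\check h(z)=\frac{z-\mu}\sigma+e_*(z),\qquad e_*=v+x_R,\qquad|e_*(z)|\le C\delta\,\phi(z)^{-1/2}.\tag{9}$$

Thus $e_*=O(\delta)$ on compact sets, and $|e_*|\le C\delta\sqrt\ell\to0$ on all of $D$. The first point at which $\check h$ reaches $y$ is therefore $\sigma y+\mu+O(\delta)$, uniformly in $|y|\le b$. This proves (a).

For (b), note that $\mathbb P(\chi=0)\le\ell\,\Phi(D^c)=O(1/T)$. The argument for (4) gives $\operatorname{Var}\sum_ta_t'Z_t\le C\ell^{-2d-1}$, and (9) gives $\int|e_*|\,d\Phi\le C\delta$. Thus $\check\beta_0=\beta_0+O_P(\delta)$. Since $\sigma\beta_0+\mu=0$, (b) follows from (a).

For (c), integration by parts gives

$$\check J_k-J_k^\epsilon(g_{\sigma,\mu})=\int_D\Big\{W_k(\check h(z))-W_k\Big(\frac{z-\mu}\sigma\Big)\Big\}\,dg(z).$$

The integrand vanishes outside $[-2b,2b]$. On that interval, both arguments of $W_k$ are within $CL/\sqrt N\le\sqrt\Delta$ of $z$. The derivative $W_k'$ is bounded, and is Lipschitz apart from two jumps. The difference therefore equals

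$$\int(v+x_R)\,u\,d\Phi+O(\tau),\qquad u=-g'H_k1_{[-b,b]}.$$

Since $u$ has bounded variation and $v$ has zero cell means, $\int vu\,d\Phi=O(\delta\Delta)$. Finally, $\int x_Ru\,d\Phi=\langle x_R,\psi\rangle_\pi$, where $\psi_i=\pi_i^{-1}\int_{I_i}u\,d\Phi$ has bounded norm. Including the normalised $\psi$ in $\mathcal T$ makes this term $O(\tau)$. The stated rates follow from (2). ■

*Remark 1* The scale $\sigma$ cannot be removed. The Kullback–Leibler divergence between the samples generated by $g(z)=z$ and $g(z)=\sigma z$ is $O(n(\sigma-1)^2)$ as $\sigma\to1$, whatever $f$ is. So $J_1^\epsilon(g)$, and every quantile other than the median, cannot be estimated uniformly faster than $n^{-1/2}$.

*Remark 2* Allowing for $(\sigma,\mu)$ does not by itself improve the estimators of Janicki and McElroy (2016). The variance of any nontrivial linear combination of the limits in their Equation (14) is the long-run variance of a bounded nonconstant function of $Z_t$. Such a function is not affine, so this variance is positive by Lemma 2.1. For Gaussian data the vectors $(J_k^\epsilon(g_{\sigma,\mu}))_{k\le m}$ lie in a plane. When $m\ge2$, the distance of their estimator from that plane is thus of exact order $n^{-1/2}$. The same variance argument applies to the sample median.

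## 3. Lower bounds

Let $\mathcal G$ be the class of smooth functions with $1/2\le g'\le2$, and let $\mathcal G_b$ be the subclass with $|g''|\le1$ on $[-2b,2b]$. Put $U=\{(\sigma,\mu):|\sigma-1|\le1/2,\ |\mu|\le b/4\}$. On $\mathcal G$, parts (a) and (b) of Theorem 2.1 also bound $|\check g-g_{\sigma,\mu}|$ and $|\check x-g(0)|$. The next theorem shows that neither exponent can be increased.

**Theorem 3.1** *Suppose that* (A) *holds with $d\ge1$, and fix $m\ge2$. There is $c>0$ such that, for large $n$, all estimators $\tilde x$, $\tilde g$ and $\tilde J_0,\dots,\tilde J_m$ satisfy*

$$\sup_{g\in\mathcal G}\mathbb P\big(|\tilde x-g(0)|\ge cL^{-6}n^{-\kappa_1}\big)\ge c,\tag{10}$$

$$\sup_{g\in\mathcal G}\mathbb P\Big(\inf_U\sup_{|y|\le b}|\tilde g(y)-g_{\sigma,\mu}(y)|\ge cL^{-6}n^{-\kappa_1}\Big)\ge c,\tag{11}$$

$$\sup_{g\in\mathcal G_b}\mathbb P\Big(\inf_U\max_{k\le m}|\tilde J_k-J_k^\epsilon(g_{\sigma,\mu})|\ge cL^{-6}n^{-\kappa_2}\Big)\ge c.\tag{12}$$

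*The estimators may depend on $f$. If $d=0$, the three statements hold with threshold $cn^{-1/2}$.*

The idea is to hide a change of $g$ near the centre behind changes in the tail. Extreme observations are far enough apart in value for their latent positions to be moved one at a time. A few such moves in each block restore the cancellation required by the spectral zeros.

*Proof* Let $d\ge1$, keep $\ell$ as above, and partition $\{1,\dots,n\}$ into blocks $\mathcal B$ with lengths between $\ell$ and $2\ell$.

*The family of transformations.* Let $\eta$ be either $\ell/n$ or $1$. Let $\psi$ be smooth and supported in $[-C\eta,C\eta]$, with

$$|\psi|\le C,\qquad|\psi'|\le C/\eta,\qquad\int\psi\,d\Phi=0.$$

Define $T'>0$ by $\phi(T')=L^2/\ell$. Divide $\Omega=[T',T'+1/T']$ into equal cells of length $\Delta'\asymp\ell/(nL^4)$. Then $\Phi(\Omega)\asymp L^{3/2}/\ell$, and each cell has Gaussian measure of order $1/(nL^2)$.

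Let $\Psi_i$ be $\Psi$ with its argument rescaled to the $i$th cell. Take $g=h^{-1}$, where

$$h(x)=x+\theta\psi(x)+\sum_i\xi_i\Psi_i(x),\qquad|\theta|\le\theta_0=L^{-6}(n\eta\ell^{2d-1})^{-1/2},\qquad|\xi_i|\le c_0\Delta'.$$

We have $\theta_0/\eta\to0$, so $g\in\mathcal G$ if $c_0\le1/10$ is small enough. Each cell is mapped onto itself by $h$. As a prior, let $\theta/\theta_0$ and the $\xi_i/(c_0\Delta')$ be independent, with density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$.

*Isolated observations.* Call a time $t$ *free* if $X_t$ lies in the middle half of a cell that contains no other observation.

For $t$ in a block starting at $t_0$, let the vector $\mathbf e_t$ list the functions

$$\Big(\frac{t-t_0}\ell\Big)^j\cos\lambda t,\qquad\Big(\frac{t-t_0}\ell\Big)^j\sin\lambda t.$$

Here $\lambda\in[0,\pi]$, $e^{\mathrm i\lambda}$ is a zero of $P$, and $j\ge0$ is less than its multiplicity. The sines are omitted for $\lambda=0,\pi$. A real polynomial $\sum_{t\in\mathcal B}y_tz^t$ is divisible by $P$ exactly when $\sum_{t\in\mathcal B}y_t\mathbf e_t=0$. We have $|\mathbf e_t|\le C$. Distinct frequencies are asymptotically orthogonal, so $\sum_{t\in\mathcal B}\mathbf e_t\mathbf e_t^{\mathrm T}\ge c\ell I$.

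We claim that, with probability tending to one uniformly in the parameters, every block has at most $L^2$ free times and

$$G_{\mathcal B}:=\sum_{t\in\mathcal B,\ t\text{ free}}\mathbf e_t\mathbf e_t^{\mathrm T}\ge I.\tag{13}$$

By Lemma 2.2, every block has at most $CL^{3/2}$ visits to $\Omega$. By the same lemma applied entrywise, the sum of $\mathbf e_t\mathbf e_t^{\mathrm T}$ over those $t\in\mathcal B$ with $Z_t$ in the middle fifth of a cell is at least $cL^{3/2}I$. For such $t$, $X_t$ is in the middle half of that cell. It remains to show that at most $CL$ observations in each block share a cell with another observation.

If $0<|s-t|\le L$, the probability that $Z_s$ and $Z_t$ share a cell is at most $C\Phi(\Omega)\Delta'$. If $|s-t|>L$, then $|r_{s-t}|\le1/L$, so their joint density on $\Omega^2$ is at most $C$ times the product of the marginals. The probability is then at most $C\Phi(\Omega)/(nL^2)$. Hence the expected number of pairs that share a cell and have $|s-t|\le3\ell$ is $O(L^{-1/2})$.

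For more distant pairs, let $O$ be the union of the cells visited more than $\ell$ time units before $\mathcal B$. The bound on visits gives $\Phi(O)\le1/\ell$. Consider the event that $\Phi(O)\le1/\ell$ and $\mathcal B$ visits $O$ more than $CL$ times. If $O$ were independent of the block, this event would have probability at most $n^{-20}$ by Lemma 2.2. Lemma 2.3, with $\|\mathsf E\|_F^2\le4\ell\rho(\ell)^2\to0$, bounds its true probability by $2n^{-10}$. The same argument applies to times after $\mathcal B$, and a union bound proves the claim.

*Restoring the cancellation.* Write $1/P(z)=\sum_{j\ge0}p_jz^j$, so that $|p_j|\le C(1+j)^{d-1}$. Define

$$\mathbf m_{\mathcal B}=\sum_{t\in\mathcal B}\psi(X_t)\mathbf e_t,\qquad u_t^0=\sum_{s\in\mathcal B,\,s\le t}p_{t-s}\psi(X_s)\quad(t\in\mathcal B).$$

For fixed parameters, $E\psi(X_t)^2\le C\eta$ and $E\psi(X_t)=\int\psi\,\phi(h)h'\,dx=O(\theta_0)$. Also $\ell\theta_0^2\le\eta$. Lemma 2.1 and Markov's inequality show that, with probability tending to one,

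$$\sum_{\mathcal B}|\mathbf m_{\mathcal B}|^2\le Ln\eta,\qquad\sum_t(u_t^0)^2\le Ln\eta\ell^{2d-1}.\tag{14}$$

Let $\mathcal A$ be the event that (13) and (14) hold and that each block has at most $L^2$ free times. It is defined in terms of the data alone. On $\mathcal A$, put $w_t=-\mathbf e_t^{\mathrm T}G_{\mathcal B}^{-1}\mathbf m_{\mathcal B}$ for free $t\in\mathcal B$, and $w_t=0$ otherwise. Then

$$\sum_{t\in\mathcal B}w_t^2\le|\mathbf m_{\mathcal B}|^2,\qquad\sum_{t\in\mathcal B}|w_t|\le L|\mathbf m_{\mathcal B}|.$$

The sequence $y_t=\psi(X_t)+w_t$ satisfies $\sum_{t\in\mathcal B}y_t\mathbf e_t=0$ in every block. Dividing by $P$ block by block gives $\sum_ty_tz^t=P(z)\sum_tu_tz^t$, with $|u_t-u_t^0|\le CL\ell^{d-1}|\mathbf m_{\mathcal B}|$ for $t\in\mathcal B$.

Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Since $|P|^2\le Cf$ on the unit circle, Parseval's identity gives $(a^{\mathrm T}y)^2\le C(a^{\mathrm T}\Sigma a)\sum_tu_t^2$ for every $a\in\mathbb R^n$. Therefore

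$$y^{\mathrm T}\Sigma^{-1}y\le C\sum_tu_t^2\le CL^3n\eta\ell^{2d-1}.\tag{15}$$

*The information bound.* We use the van Trees argument (Gill and Levit 1995) in a direction that depends on the data; compare Bobrovsky, Mayer-Wolf, and Zakai (1987). The joint density $\mathsf p$ of data and parameters is proportional to the prior density times

$$\exp\{-h(X)^{\mathrm T}\Sigma^{-1}h(X)/2\}\prod_th'(X_t).$$

Let $i(t)$ be the cell containing $X_t$. With the data held fixed, define

$$\mathcal D=1_{\mathcal A}\Big(\frac\partial{\partial\theta}+\sum_{t\text{ free}}w_t\frac\partial{\partial\xi_{i(t)}}\Big).$$

For any bounded estimator $\tilde\theta$, integration by parts in the parameters gives

$$E[(\tilde\theta-\theta)\,\mathcal D\log\mathsf p]=\mathbb P(\mathcal A),\qquad E(\mathcal D\log\mathsf p)^2=-E\,\mathcal D^2\log\mathsf p.$$

The function $h$ is affine in the parameters. On $\mathcal A$ we have $\mathcal Dh(X_t)=y_t$ and $\mathcal Dh'(X_t)=\psi'(X_t)$. The likelihood thus contributes $y^{\mathrm T}\Sigma^{-1}y+\sum_t\psi'(X_t)^2/h'(X_t)^2$ to $-\mathcal D^2\log\mathsf p$.

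The logarithm of the standardised prior density has second derivative $O((1-x^2)^{-3})$. Under that density, $1/(1-x^2)$ has an exponential tail. The expected maximum over the cells of the absolute second derivative is therefore $O(L^3)$. By (14) and (15),

$$E(\mathcal D\log\mathsf p)^2\le C\Big(L^3n\eta\ell^{2d-1}+\frac n\eta+\frac1{\theta_0^2}+\frac{L^4n\eta}{\Delta'^2}\Big)\le\frac C{\theta_0^2},$$

where the last step uses $n^2\le\ell^{2d+1}$. The Cauchy–Schwarz inequality gives $E(\tilde\theta-\theta)^2\ge c\theta_0^2$. Any estimator can be truncated to $[-\theta_0,\theta_0]$, so every estimator satisfies

$$\mathbb P(|\tilde\theta-\theta|\ge c\theta_0)\ge c.\tag{16}$$

*The three losses.* Take $\eta=\ell/n$, so that $\theta_0\asymp L^{-6}n^{-\kappa_1}$. Choose $\psi$ supported in $(-b/4,b/4)$ and equal to 1 on $[-c\eta,c\eta]$. Then $g(0)=-\theta$, and (10) follows from (16).

For this family, $g_{\sigma,\mu}(\pm b)=\pm\sigma b+\mu$ whenever $(\sigma,\mu)\in U$. If the loss in (11) is less than $\varepsilon$, the values $\tilde g(\pm b)$ give $(\tilde\sigma,\tilde\mu)\in U$ within $O(\varepsilon)$ of the corresponding $(\sigma,\mu)$. Then $\tilde g(-\tilde\mu/\tilde\sigma)=g(0)+O(\varepsilon)$, so (11) follows as well.

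For (12), take $\eta=1$, so that $\theta_0\asymp L^{-6}n^{-\kappa_2}$, and choose $\psi(x)=x^2$ on $[-3b,3b]$. Then $g\in\mathcal G_b$, and $g(z)=z-\theta z^2+O(\theta_0^2)$ on $[-2b,2b]$. The coefficients $J_0^\epsilon,J_1^\epsilon,J_2^\epsilon$ of $g_{\sigma,\mu}$ linearly determine its best quadratic approximation in $L^2([-b,b],d\Phi)$. The linear and quadratic terms of that approximation have coefficients $\sigma+O(\theta_0)$ and $-\theta\sigma^2+O(\theta_0^2)$. A loss less than $\varepsilon\le\theta_0$ in (12) therefore yields an estimate of $\theta$ with error $O(\varepsilon+\theta_0^2)$, and (16) applies.

If $d=0$, then $\Sigma\ge cI$. Omit the $\xi_i$, and take $\eta=1$, $\theta_0=n^{-1/2}$ and $\mathcal D=\partial/\partial\theta$. The information is $O(n)$, so (16) and the three deductions remain valid. ■

## 4. Examples

Difference a stationary invertible Gaussian ARMA process $d$ times, and standardise the result. This series satisfies (A), with $P(z)=(1-z)^d$ and $\omega=0$. Table 1 gives the exponents. For $d=0$, the root-$n$ rate of the empirical estimators is optimal.

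Table 1. Exponents $\kappa$ in the rate $n^{-\kappa}$, ignoring logarithms.

| $d$ | Empirical estimators | Minimax, median | Minimax, coefficients modulo $(\sigma,\mu)$ |
|---|---|---|---|
| 0 | 1/2 | 1/2 | 1/2 |
| 1 | 1/2 | 2/3 | 5/6 |
| 2 | 1/2 | 4/5 | 11/10 |
| 3 | 1/2 | 6/7 | 17/14 |

The seasonal difference $(\varepsilon_t-\varepsilon_{t-12})/\sqrt2$ has the same exponents as the ordinary difference, because the twelve zeros of $P$ are simple and include $z=1$. For $(\varepsilon_t+\varepsilon_{t-1})/\sqrt2$, the zero is at $\omega=\pi$. The exponents $2/3$ and $5/6$ then apply to the transformation and its coefficients modulo $(\sigma,\mu)$, but Theorem 2.1(b) does not apply.

## 5. Concluding remarks

Modulo latent location and scale, and over the classes considered, the root-$n$ rate of Janicki and McElroy (2016) is optimal exactly when the latent spectral density has no zero. When it has one, the optimal exponents depend only on the highest order of a zero.

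The estimators are designed to establish rates. The sample splitting is too wasteful for moderate $n$, the powers of $\log n$ have not been optimised, and adaptation to unknown $d$ and $\omega$ is not treated.

Every transformation in the lower bounds is smooth and equals the identity outside a compact set. Their second derivatives in the tail are, however, not bounded uniformly in $n$. Theorem 3.1 therefore does not exclude faster rates under a uniform smoothness condition on the whole line. Its proof does show that knowing $g$ on a fixed central interval up to one parameter need not raise the exponent $\kappa_2$.

## Appendix. Proof of Lemma 2.5

Let $\|\psi\|=1$, so that $\|\psi\|_\infty\le\sqrt n$. The indices $s,t,j$ range over $1,\dots,\ell$. By Lemma 2.4, the endpoints of $D$ are $w_\pm=\pm T+o(1/T)$, so $\phi(w_\pm)\asymp1/\ell$.

*Two conditional bounds.* Put $S_j=\sum_{|s-j|>L}a_s\psi(Z_s)$. For all $w$,

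$$E[\,|\psi(Z_s)|\mid Z_j=w]\le C\phi(w)^{-1/2}\quad(s\ne j),\qquad E[S_j^2\mid Z_j=w]\le Ce^{w^2/(2L)}.\tag{A1}$$

The first bound follows from the Cauchy–Schwarz inequality, since the conditional density of $Z_s$ is at most $C\phi(\cdot)/\phi(w)$.

For the second, $\sum_sa_s=0$ gives $ES_j=O(L/\sqrt\ell)$. It suffices to treat the centred sums to the left and to the right of $j$ separately. Let $F$ be the square of one of them. We have $EF\le C$ by Lemma 2.1, and $F\le Cn^2$. Interpolation gives $\|F\|_{L/(L-1)}\le C$.

The multiple correlation $\varrho$ between $Z_j$ and the variables entering $F$ is at most $1/L$. Conditioning on $Z_j=w$ multiplies their density by at most $(1-\varrho^2)^{-1/2}\exp(\varrho wG-\varrho^2w^2/2)$, where $G$ is a standard Gaussian linear combination of them. The norm of order $L$ of this factor is at most $2e^{w^2/(2L)}$. Hölder's inequality completes the proof of (A1).

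*The quadratic form.* Since $\psi\in\mathcal S_0$, Lemma 2.4 shows that its Hermite coefficients of orders 0 and 1 are $o(1)$. Lemma 2.1 then gives $c\le EY(\psi)^2\le C$. It remains to show that

$$E(1-\chi)Y(\psi)^2\le\sum_jE[1\{Z_j\notin D\}Y(\psi)^2]\to0.$$

Split $Y(\psi)$ into $S_j$ and the remaining $O(L)$ terms. By (A1), the $S_j$ contribute at most $C\ell\int_{D^c}e^{w^2/(2L)}\,d\Phi(w)=O(1/T)$. Since $\psi$ vanishes off $D$, the remaining terms contribute at most

$$CL^2\sup_{h\ne0}\sup_{y\in D}\mathbb P(Z_0\notin D\mid Z_h=y)\le CL^2e^{-cT^2}\to0.$$

This proves the first assertion.

*Integration by parts.* When $\chi=1$ we have $Y(h_0+\gamma^*)=\beta_1Y_0+Y(v)$, and we treat the two terms in turn. Let $\chi_j$ be the indicator that all coordinates other than $Z_j$ lie in $D$, and write

$$B_j(F)=\phi(w_-)E[F\chi_j\mid Z_j=w_-]-\phi(w_+)E[F\chi_j\mid Z_j=w_+].$$

For a linear combination $\zeta$ of the block, Gaussian integration by parts on $D^\ell$ gives

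$$E[\zeta F\chi]=\sum_j\operatorname{Cov}(\zeta,Z_j)\{E[\chi\,\partial_jF]+B_j(F)\}.\tag{A2}$$

No regularity of $F$ is needed in a coordinate uncorrelated with $\zeta$, as one sees by conditioning on that coordinate.

*The linear term.* Let $c_s=EY_0Z_s$. Apply (A2) with $\zeta=Y_0-c_sZ_s$ and $F=\psi(Z_s)$. By (A1), $|B_j(F)|\le C\ell^{-1/2}$ for $j\ne s$. Hence (4) gives $|E\chi Y_0\psi(Z_s)|\le C\ell^{-2d}$. Summing with the weights $a_s$,

$$|E\chi Y_0Y(\psi)|\le C\ell^{1/2-2d}\le C\ell n^{-3/2}\le C\tau.$$

*The residual term.* Define $V(z)=-\phi(z)^{-1}\int_{-\infty}^zv\,d\Phi$, so that $v=zV-V'$. By (5), $V$ vanishes at the endpoints of all cells, and

$$\|V\|\le C\Delta\delta,\qquad\|V\|_\infty\le C\Delta\delta\sqrt\ell.$$

Put $F_{st}=V(Z_t)\psi(Z_s)$. Then $B_t(F_{st})=0$, and (A1) gives

$$|B_j(F_{st})|\le C\Delta\delta\qquad(j\ne s,t).\tag{A3}$$

If $s=t$, the function $V\psi$ is Lipschitz, because $V$ vanishes at the jumps of $\psi$. Taking $\zeta=Z_t$ in (A2) gives

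$$E[\chi v(Z_t)\psi(Z_t)]=\sum_{j\ne t}r_{j-t}B_j(F_{tt})=O(\Delta\delta).$$

If $s\ne t$, take $\zeta=(Z_t-r_{s-t}Z_s)/(1-r_{s-t}^2)$. This has covariance 1 with $Z_t$ and 0 with $Z_s$. Moreover, $|\zeta-Z_t|\le CT|r_{s-t}|$ when $\chi=1$, and

$$\sum_j|\operatorname{Cov}(\zeta,Z_j)-r_{j-t}|\le C|r_{s-t}|.$$

By (A2) and (A3),

$$E[\chi v(Z_t)\psi(Z_s)]=\sum_{j\ne s,t}r_{j-t}B_j(F_{st})+O(T|r_{s-t}|\Delta\delta).$$

Multiplying by $a_sa_t$ and summing over all $s,t$ yields

$$E\chi Y(v)Y(\psi)=\sum_ta_t\sum_{j\ne t}r_{j-t}\,B_j\Big(V(Z_t)\sum_{s\ne t,j}a_s\psi(Z_s)\Big)+O(T\Delta\delta).$$

The innermost sum differs from $S_j$ by $O(L)$ terms $a_s\psi(Z_s)$ with $s\ne j$. By (A1), its absolute value has conditional mean $O(L)$ given $Z_j=w_\pm$. Each $B_j$ in the last display is therefore $O(L\Delta\delta/\sqrt\ell)$. Since $\sum_t|a_t|\le\sqrt\ell$ and the correlations are summable,

$$|E\chi Y(v)Y(\psi)|\le CL\Delta\delta\le C\tau.$$

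Together with the bound on the linear term, this proves the second assertion. ■
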